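\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bbr{{\mathbb R}}
\def\calf{{\mathcal F}}
\def\caln{{\mathcal N}}
\def\calm{{\mathcal M}}
\def\call{{\mathcal L}}
\def\ep{\epsilon}
\DeclareMathOperator{\Mo}{Mo}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exam}[dfn]{Example}
\theoremstyle{plain}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{coro}[dfn]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Families of Probability Distributions Closed under Conflation and Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it conflation} of two probability densities is their normalized product. The normal densities are closed under both conflation and convolution, and a converse is proved here on every connected locally compact group $G$. Let $\calf$ be a path-connected family, of finite topological dimension, of continuous densities on $G$ that vanish at infinity and are positive on exactly the same connected open set. If $\calf$ is closed under both operations, then $G$ acts transitively on a Euclidean space by rigid motions, with compact stabilizers, and every member of $\calf$ is the lift of a normal density invariant under the linear parts of those motions. Conversely, every such action yields such a family. No differentiability, symmetry or moment condition is assumed. In particular, such a family on $\bbr^d$ consists of normal densities, on a compact connected group it contains only the uniform density, and on a noncompact connected semisimple Lie group there is none.
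\end{abstract}

\section{Introduction}

Two operations recur in the treatment of uncertain measurements. When independent experiments measure the same quantity, their densities may be multiplied and renormalized. Hill \cite{H} calls the result their {\it conflation}, and proves several optimality properties for it. When independent errors accumulate, their densities are convolved. A method that records each distribution by a fixed number of parameters, and performs both steps exactly, requires a finite-dimensional family closed under both operations.

Many families are closed under one of them. Theorem 7.1 of \cite{H} lists eleven that are closed under conflation, and every convolution semigroup is closed under convolution. The normal family is closed under both, and its two updating rules underlie the Kalman filter \cite{Ka}. It is also preserved by averaging the data, a method of consolidation with which conflation is compared in \cite{H}. This raises the question of what other families have both properties.

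The question is most pressing when the measured quantity is an angle, an orientation or a rigid motion, so that errors accumulate by a group law. On the circle there are two standard substitutes for the normal family. The von Mises family is closed under conflation only, and the wrapped normal family under convolution only, so filters based on them approximate at each cycle \cite{KGH}. Gaussian mixtures and their relatives are closed under both operations, but their number of terms multiplies with every product (e.g., \cite{CCGR}).

Theorem~\ref{main} below answers the question on all connected locally compact groups, for path-connected families of continuous densities that vanish at infinity and have a common connected set of positivity. The only solutions are normal distributions on a Euclidean space on which the group acts by rigid motions. Thus the difficulty on the circle cannot be removed by a better choice of such a family, and the same is true of rotations in any dimension. The smoothness of the densities and the Euclidean geometry are both part of the conclusion.

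The closest earlier results are of two kinds. Sawitzki \cite{S} and Ferrante and Runggaldier \cite{FR} showed, under regularity conditions, that finite-dimensional filters in discrete time require distributions of exponential form. This corresponds to the first step below, and leaves open which exponential families occur. On the line, reproducibility under sums or means has been characterized within special classes of exponential families by Bar-Lev and Enis \cite{BE} and by Bl{\ae}sild and Jensen \cite{BJ}. Here neither the form nor the number of the sufficient statistics is prescribed, and the group need not be abelian.

The proof uses conflation to concentrate a density at its modes, and then convolves with the result. This first produces a compact subgroup $K$ under which the whole family is invariant (Section 4). It then yields smoothness (Section 5) and a diffusion on $G/K$ that preserves the logarithms of the densities (Section 6). The Riemannian metric of that diffusion is shown to be Euclidean in Section 7.

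Several tools are borrowed. The fixed-point argument of Theorem~\ref{expo} is modeled on the proof of Yamabe's theorem on arcwise connected subgroups \cite{Y}. Section 5 adapts Gleason's convolution argument from Hilbert's fifth problem (see \cite{T}), and Section 6 follows Hunt's construction of generators \cite{Hu}. The property in Lemma~\ref{ext} is a discrete-time form of the one that defines affine processes \cite{DFS}. For those processes, automatic regularity in time was proved in \cite{KST}, also by ideas from the fifth problem, and rigidity on compact state spaces was studied in \cite{KL}.

\section{Basic Definitions and the Classification}

In all that follows, $G$ is a connected locally compact Hausdorff group with identity $e$, and $C_0(G)$ is the space of continuous functions vanishing at infinity, with the uniform metric. Densities are taken with respect to a right Haar measure $dy$; the case of left Haar measure follows by inversion. Convolutions with a function $g$ and with a measure $\nu$ are
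$$(f*g)(x)=\int f(xy^{-1})g(y)\,dy,\qquad (f*\nu)(x)=\int f(xy^{-1})\,\nu(dy).$$
If $X$ and $Y$ are independent with densities $f$ and $g$, then $XY$ has density $f*g$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{dfn}
The {\it conflation} of probability densities $f,g\in C_0(G)$ with $\int fg>0$ is $\&(f,g)=fg/\int fg$.
\end{dfn}

On the line this is the formula of \cite[Theorem 3.3]{H}. Conflation is continuous in the uniform metric, since $|\int fg-\int f'g'|\le\|f-f'\|_\infty+\|g-g'\|_\infty$ for probability densities.

\begin{dfn}\label{fam}
A {\it finite-dimensional family} on $G$ is a nonempty set $\calf\subset C_0(G)$ of probability densities such that
\begin{itemize}
\item[(i)] the set $J=\{f>0\}$ is connected, and is the same for all $f\in\calf$;
\item[(ii)] $\calf$ is path-connected; and
\item[(iii)] the covering dimensions of the compact subsets of $\calf$ are bounded.
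\end{itemize}
\end{dfn}

Conditions (ii) and (iii) hold whenever $\calf$ is a continuous one-to-one image of a connected open subset of a Euclidean space. The parametrization need not be differentiable.

\begin{dfn}
A {\it Euclidean action} of $G$ is a continuous transitive action by isometries on some $\bbr^d$, $d\ge0$, for which the stabilizer of $0$ is compact. It is written $x\cdot z=R_xz+x\cdot0$, where $R_x$ is orthogonal. The {\it normal family} $\caln$ of the action consists of the probability densities on $G$ proportional to
$$\exp\left\{-\tfrac12(x\cdot0-m)^T\Sigma^{-1}(x\cdot0-m)\right\},$$
where $\Sigma$ is positive definite, and $R_ym=m$ and $R_y\Sigma R_y^T=\Sigma$ for all $y\in G$.
\end{dfn}

When $d=0$, the group is compact and $\caln$ contains only the uniform density. The following theorem is the main result of this article.

\begin{thm}\label{main}
Let $G$ be a connected locally compact group.
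\begin{itemize}
\item[\rm(i)] The normal family of every Euclidean action of $G$ is a finite-dimensional family closed under conflation and convolution.
\item[\rm(ii)] Every finite-dimensional family on $G$ that is closed under conflation and convolution is contained in the normal family of some Euclidean action of $G$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of (i)]
Let $K$ be the stabilizer of $0$. Since $G$ is $\sigma$-compact, $x\mapsto x\cdot0$ induces a homeomorphism of $G/K$ onto $\bbr^d$. It is therefore proper, and carries left Haar measure to a multiple of Lebesgue measure. The set $B_r=\{x:|x\cdot0|\le r\}$ has left Haar measure $cr^d$, and $B_ry\subset B_{r+|y\cdot0|}$. Letting $r\to\infty$ shows that $G$ is unimodular.

The pairs $(m,\Sigma)$ form a convex set, open in its linear span and containing $(0,I)$, so $\caln$ is a finite-dimensional family. It is closed under conflation because a sum of invariant quadratic polynomials is invariant. Now let $X$ and $Y$ be independent, with parameters $(m_1,\Sigma_1)$ and $(m_2,\Sigma_2)$. Then
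$$XY\cdot0=X\cdot0+R_X(Y\cdot0),$$
and the last term is $N(m_2,\Sigma_2)$ conditionally on $X$. Hence $XY\cdot0$ is $N(m_1+m_2,\Sigma_1+\Sigma_2)$. The density of $XY$ is right $K$-invariant, so it belongs to $\caln$.
\end{proof}

The proof of (ii) occupies Sections 3--7. The next example shows that $G$ need not contain all translations of $\bbr^d$.

\begin{exam}
Let $G={\mathbb C}\times\bbr$, with product $(z,t)(z',t')=(z+e^{it}z',t+t')$. Left multiplication is a Euclidean action on $\bbr^3$. Its normal family has three parameters: $t$ is an arbitrary normal variable, and $z$ is an independent centered isotropic one.
\end{exam}

\begin{exam}
Each of the following families is closed under both operations.
\begin{itemize}
\item[(i)] The positive distributions on a finite group. Here the group is not connected.
\item[(ii)] The countable family generated by a Cauchy density. This has dimension zero, but is not path-connected.
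\item[(iii)] The finite mixtures of normal densities on $\bbr$. This is path-connected, but has infinite dimension.
\end{itemize}
Thus none of these three hypotheses can be omitted from Theorem~\ref{main}(ii).
\end{exam}

\section{Conflation and Exponential Families}

A finite-dimensional space of functions is closed under pointwise limits. This fact will be used throughout.

\begin{thm}\label{expo}
Let $\calf$ be a finite-dimensional family closed under conflation, and let $W\subset C(J)$ be spanned by the constants and the functions $\log f$, $f\in\calf$. Then $W$ is finite-dimensional, and $\{\log f+a:f\in\calf,\ a\in\bbr\}$ has nonempty interior in $W$. If $\calf$ is also closed under convolution, then $J=G$.
\end{thm}

\begin{proof}
Taking logarithms identifies $\calf$ with an additive semigroup in $W/\bbr$. Fix $s_0\in\calf$. The set $\calf-s_0$ contains $2s_0-s_0$, so it spans $W/\bbr$. Suppose that $s_1,\dots,s_N\in\calf$ and that the $s_i-s_0$ are linearly independent. Choose a linear map $\pi:W/\bbr\to\bbr^N$, formed from finitely many point evaluations, that sends them to the standard basis. Choose paths $\gamma_i:[0,1]\to\calf$ from $s_0$ to $s_i$, and for a positive integer $k$ define paths on $[0,k]$ by
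$$\tilde\gamma_i(j+t)=js_i+\gamma_i(t)+(k-1-j)s_0,\qquad j=0,\dots,k-1,\quad 0\le t\le1.$$
Then $\Phi(t_1,\dots,t_N)=\sum_i\tilde\gamma_i(t_i)$ maps $[0,k]^N$ continuously into $\calf$, and
$$|\pi\Phi(t)-Nk\,\pi(s_0)-t|\le C,$$
with $C$ independent of $k$. For large $k$, Brouwer's theorem gives a ball that is covered by every continuous map within distance $1$ of $\pi\Phi$. So $\pi$ has a stable value on the compact set $\Phi([0,k]^N)$, that is, a value which no small perturbation can omit. A map into $\bbr^N$ from a compact metric space of dimension less than $N$ has no stable value \cite[Theorem VI 1]{HW}. Hence $N$ is bounded, and $W$ is finite-dimensional. For $N=\dim(W/\bbr)$ the map $\pi$ is an isomorphism, and the ball gives the interior point.

Now let $\calf$ be closed under convolution, so that $JJ=J$. Fix $f\in\calf$. The densities $f^n/\int f^n$ belong to $\calf$, and concentrate on the compact set where $f$ is largest. Let $\nu$ be a weak cluster point, with compact support $M\subset J$. The continuous function $f*\nu$ is positive exactly on $JM$. On that open subset of $J$ its logarithm is a pointwise limit of elements of $W$, so it agrees there with some $w\in W$. At a boundary point of $JM$ in $J$ this would give $e^w=0$. Since $J$ is connected, $JM=J$. Choose a symmetric neighborhood $V$ of $e$ with $MV\subset J$. Then $JV=JMV\subset J$. Since $V$ generates $G$, it follows that $J=G$.
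\end{proof}

\begin{dfn}
A {\it convolution space} is a finite-dimensional space $W\subset C(G)$, containing the constants, with a nonempty open subset $O$ such that $e^w\in C_0(G)\cap L^1(G)$ and $\log(e^w*e^{w'})\in W$ for all $w,w'\in O$.
\end{dfn}

By Theorem~\ref{expo}, part (ii) of Theorem~\ref{main} is a consequence of the next statement.

\begin{thm}\label{space}
For every convolution space $W$ there is a Euclidean action of $G$ such that each $w\in W$ has the form $w(x)=p(x\cdot0)$, where $p$ is a polynomial of degree at most two and $p\circ R_y=p$ for all $y\in G$.
\end{thm}

From here through Section 6, a convolution space $W$ and an element $w_*\in O$ are fixed. Let $W_b$ be the set of $w\in W$ that are bounded above, and $W_0$ the set of those with $e^w\in C_0(G)$. There are points $x_1,\dots,x_m\in G$ and functions $c_1,\dots,c_m\in W$ such that a function $u$ belongs to $W$ if and only if
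\begin{equation}\label{interp}
u(x)=\sum_{i=1}^m c_i(x)u(x_i)\qquad\hbox{for all }x\in G.
\end{equation}

\begin{lem}\label{ext}
If $w\in W_b$, $w'\in W$ and $e^{w'}$ is integrable, then $\log(e^w*e^{w'})\in W_b$.
\end{lem}

\begin{proof}
These pairs $(w,w')$ form a convex set containing $O\times O$. For each $x$, the function $(w,w')\mapsto(e^w*e^{w'})(x)$ is a Laplace transform that is finite on this set, and so is analytic in its interior. The identity \eqref{interp} for its logarithm therefore extends from $O\times O$ to the interior. It extends to the remaining pairs by dominated convergence along segments from $(w_*,w_*)$. The upper bound is clear.
\end{proof}

The next lemma is where the connectedness of $G$ is used most strongly.

\begin{lem}\label{zeros}
For each $x\in G$, let $\zeta_x$ be a bounded random vector in $\bbr^N$. Suppose that $x\mapsto\log Ee^{\langle\theta,\zeta_x\rangle}$ belongs to $W$ for all $\theta$ in a nonempty open set. Then the coordinates of $x\mapsto E\zeta_x$ belong to $W$, and the distribution of $\zeta_x-E\zeta_x$ does not depend on $x$.
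\end{lem}

\begin{proof}
By analyticity and \eqref{interp}, the hypothesis holds for all $\theta\in\bbr^N$. Differentiation at $0$ gives the first assertion. Fix $\theta$ and put $Z_x(t)=Ee^{t\langle\theta,\zeta_x\rangle}$, an entire function of exponential type. By \eqref{interp},
$$\frac{Z_x'}{Z_x}=\sum_{i=1}^m c_i(x)\frac{Z_{x_i}'}{Z_{x_i}}$$
on the real axis, and hence as meromorphic functions. Comparison of residues shows that the order of vanishing of $Z_x$ at any given point is continuous in $x$. It is an integer, so it is constant. By Hadamard's theorem, $Z_x(t)=e^{at}Z_e(t)$, and differentiation at $0$ gives $a=\langle\theta,E\zeta_x-E\zeta_e\rangle$. Thus the centered vectors all have the same Laplace transform.
\end{proof}

\section{Modes and Compact Subgroups}

For $w\in W_0$, let $\Mo(w)$ be the compact set on which $w$ is largest. Sets of this form will be called {\it mode sets}. A function $w$ is {\it $K$-bi-invariant} if $w(kxk')=w(x)$ for all $x\in G$ and $k,k'\in K$.

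\begin{thm}\label{modes}
There are a compact subgroup $K$ of $G$ and a $K$-bi-invariant $q\in W_0$ with $\max q=0$ and $\Mo(q)=K$.
\end{thm}

The proof uses the limiting form of convolution under repeated conflation. For $w,w'\in W_0$, put
$$(w\oplus w')(x)=\max_y\{w(xy^{-1})+w'(y)\},$$
and for any $w\in W$ and nonempty compact $S\subset G$, put
$$(w\oplus S)(x)=\max_{y\in S}w(xy^{-1}),\qquad (S\oplus w)(x)=\max_{y\in S}w(y^{-1}x).$$
When $w,w'\in W_0$, these three functions tend to $-\infty$ at infinity, and are largest exactly on $\Mo(w)\Mo(w')$, $\Mo(w)S$ and $S\Mo(w)$, respectively. Compact sets will carry the Vietoris topology, which is that of the Hausdorff metric when $G$ is metrizable.

\begin{lem}\label{trop}
If $w,w'\in W_0$, then $w\oplus w'\in W_0$. If $S$ is a mode set, or a limit of mode sets, then $w\oplus S$ and $S\oplus w$ belong to $W_0$.
\end{lem}

\begin{proof}
The measure $e^{w_*}dy$ is finite and has full support, so
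$$w\oplus w'=\lim_{n\to\infty}n^{-1}\log(e^{nw}*e^{nw'+w_*}).$$
This belongs to $W$ by Lemma~\ref{ext}. If $S=\Mo(w')$ and $\max w'=0$, then $w\oplus nw'\to w\oplus S$ and $nw'\oplus w\to S\oplus w$ pointwise. Finally, the maximum of a continuous function over $S$ is continuous in $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{modes}]
Let $\nu$ be a weak cluster point of the normalized measures $e^{nw_*}dy$. Its support $M$ is contained in $\Mo(w_*)$. By Lemma~\ref{ext}, $\log(e^w*\nu)\in W$ for $w\in O$. Apply Lemma~\ref{zeros} to the values of a basis of $W$ at $xY^{-1}$, where $Y$ has distribution $\nu$. It shows that $Aw=w*\nu$ defines a linear map of $W$ into itself, and that the distribution of $w(xY^{-1})-Aw(x)$ does not depend on $x$. The largest point of its support is $(w\oplus M)(x)-Aw(x)$, which is therefore constant. By iteration,
\begin{equation}\label{linear}
w\oplus M^j=A^jw+\hbox{constant}\qquad\hbox{for all }w\in W,\ j\ge1.
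\end{equation}

Take $j=\dim W$. Then $A^jW=A^{j+1}W$, so $A^jw_*=A^{j+1}w$ for some $w\in W$. By \eqref{linear}, $w\oplus M^{j+1}$ and $w_*\oplus M^j$ differ by a constant. The first dominates a translate of $w$, and the second tends to $-\infty$, so $w\in W_0$. Put $S=\Mo(w)$. Comparison of the sets where the two functions are largest gives
$$SM^{j+1}=\Mo(w_*)M^j\supset M^{j+1}.$$
Hence the compact sets $S^kM^{j+1}$, $k\ge1$, increase with $k$. By Lemma~\ref{trop} and \eqref{linear}, each is a mode set, and so is the zero set of an element of $W$. A strict inclusion between two such sets strictly decreases the subspace of $W$ vanishing on them. The sequence is therefore eventually constant, and all the sets $S^k$ lie in one compact set.

It follows that the closure of $\{S^k:k\ge2\}$ is a compact semigroup under multiplication of sets. Every compact semigroup has an idempotent; let $K$ be one. Then $K$ is a compact subsemigroup of a topological group, and so is a subgroup. By compactness, $K=SS'$ for some $S'$ in the closure of $\{S^k:k\ge1\}$. By Lemma~\ref{trop},
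$$q=K\oplus(w\oplus S')\oplus K$$
belongs to $W_0$. It is $K$-bi-invariant, and its mode set is $KSS'K=K$. Subtracting $\max q$ completes the proof.
\end{proof}

Fix such $K$ and $q$, and let $dk$ be the Haar probability measure of $K$. Let $U=\{q\ge-1\}$, a compact bi-invariant neighborhood of $K$.

\begin{thm}\label{inv}
Every element of $W$ is $K$-bi-invariant.
\end{thm}

\begin{proof}
Put $z_n=\int_Ue^{nq}dy$, so that $z_n\ge ce^{-n/2}$. The probability measures $z_n^{-1}e^{nq}dy$ on $U$ are right $K$-invariant and concentrate on $K$, so they converge to $dk$. Let $w,w'\in O$. The complement of $U$ contributes $O(e^{-n})$ to the integral $(e^w*e^{nq+w'})(x)$. Dividing by $z_n$ and using Lemma~\ref{ext} shows that the function
\begin{equation}\label{onK}
x\mapsto\log\int_Ke^{w(xk^{-1})+w'(k)}\,dk
\end{equation}
belongs to $W$. Apply Lemma~\ref{zeros} to the values of a basis of $W$ at $xk^{-1}$ and at $k$, where $k$ is uniform on $K$. For each $w\in W$ it shows, first, that
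$$v(x)=w(x)-\int_Kw(xk^{-1})\,dk$$
belongs to $W$. Since the pair $(v(xk^{-1}),v(k))$ has mean zero, it shows, second, that the distribution of this pair does not depend on $x\in G$. Averaging over $x\in K$ identifies that distribution as the product of its marginals. So the two coordinates are independent for every $x$.

Define a continuous function on $K$ by
$$a=|v-v(e)|-\int_K|v(k)-v(e)|\,dk.$$
By independence, $a*a=0$ on $K$. For each irreducible representation $\pi$ of $K$, the matrix $\int a(k)\pi(k)dk$ therefore has square zero, and hence trace zero. Thus the continuous class function $x\mapsto\int a(kxk^{-1})dk$ is orthogonal to all irreducible characters, and vanishes by the Peter--Weyl theorem. Its value at $e$ is $a(e)=-\int_K|v-v(e)|$. So $v$ is constant on $K$, and the constant is its mean, $0$. The distribution of $v(xk^{-1})$ does not depend on $x$, so $v=0$ on $G$. This proves right invariance.

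For left invariance, write
$$(e^{nq+w'}*e^w)(x)=\int e^{nq(z)+w'(z)}e^{w(z^{-1}x)}\,d_lz,$$
where $d_lz$ is the left Haar measure obtained from $dy$ by inversion. The measure $e^{w(z^{-1}x)}d_lz$ is finite. The same limit therefore gives \eqref{onK} with $k^{-1}x$ in place of $xk^{-1}$, and the rest of the argument is unchanged.
\end{proof}

\noindent{\bf Remark.} On a nonabelian compact group, $a*a=0$ does not in general imply $a=0$ \cite{DS}. This is why the argument uses only the value of $a$ at the identity.

\section{Smoothness of the Densities}

\begin{thm}\label{smooth}
There is a compact normal subgroup $H\subset K$ of $G$ such that $G/H$ is a Lie group and every element of $W$ is a $C^2$ function on $G/H$.
\end{thm}

The idea is that a convolution is smoother than its factors, while all elements of $W$ share one local modulus of continuity. Let $\nu_n$ be the probability density proportional to $e^{nq+w_*}$; the same symbol will denote its distribution. It is $K$-bi-invariant by Theorem~\ref{inv}, and converges weakly to $dk$. Its mass outside any fixed neighborhood of $K$ is exponentially small, and $\nu_n(G\setminus U)\le Ce^{-n/2}$.

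Choose a basis $w_1,\dots,w_m\in O$ of $W$, and put $f_i=e^{w_i}$. For $h\in G$, define
$$D_hF(x)=F(xh)-F(x),\qquad \|h\|=\max_i\|D_hf_i\|_\infty,\qquad \eta(h)=\sup_{y\in U^2}\|yhy^{-1}\|.$$
Then $\|hh'\|\le\|h\|+\|h'\|$, and $\|h\|\to0$ as $h\to e$, because $f_i\in C_0(G)$.

\begin{lem}\label{diff}
If $\eta(h)$ is sufficiently small, then $\|D_h^rf_i\|_\infty\le C\eta(h)^{r-0.1}$ for $r=2,3$ and all $i$.
\end{lem}

\begin{proof}
By Lemma~\ref{ext}, $\Psi_n(w)=\log(e^w*\nu_n*\nu_n*\nu_n)$ maps $O$ into $W$. By Theorem~\ref{inv}, $\Psi_n(w)\to w$. Each coordinate $\Psi_n(w)(x_j)$ is convex in $w$, so the convergence is uniform on a small closed ball about $w_i$. By Brouwer's theorem, $w_i$ is in the image of that ball for all large $n$. The convex function $w\mapsto\sup_Gw$ is bounded on the ball. Hence, for all large $n$,
\begin{equation}\label{factor}
f_i=g_{i,n}*\nu_n*\nu_n*\nu_n,\qquad\hbox{where }\|g_{i,n}\|_\infty\le C.
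\end{equation}

The $f_i$ are bounded away from zero on $U$, and $q$ and $w_*$ are linear combinations of their logarithms. So if $\|h\|$ is small, then $|D_h\log\nu_n|\le Cn\|h\|$ on $U$. Since $\int D_h\nu_n=0$ and $1-e^{-t}\le t$,
\begin{equation}\label{lone}
\|D_h\nu_n\|_1=2\int(\nu_n(y)-\nu_n(yh))_+\,dy\le C(n\|h\|+e^{-n/2}).
\end{equation}
For bounded $F$, right invariance of $dy$ gives $D_h(F*\nu_n)=F*D_h\nu_n$, and so
$$D_h^r(F*\nu_n)(x)=\int(D_{yhy^{-1}}^{r-1}F)(xy^{-1})\,D_h\nu_n(y)\,dy.$$
The integral of $|D_h\nu_n|$ outside $U\cup Uh^{-1}$ is $O(e^{-n/2})$. For $y$ in that union, $yhy^{-1}$ is a conjugate of $h$ by an element of $U$. Thus
$$\|D_h^r(F*\nu_n)\|_\infty\le\|D_h\nu_n\|_1\sup_{y\in U}\|D_{yhy^{-1}}^{r-1}F\|_\infty+C\|F\|_\infty e^{-n/2}.$$
Apply this $r$ times to \eqref{factor}, using \eqref{lone} and the trivial bound $\|D_h\nu_n\|_1\le2$. The result is
$$\|D_h^rf_i\|_\infty\le C\left((n\eta(h))^r+e^{-n/2}\right).$$
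The case $\eta(h)=0$ is trivial, and otherwise $n=\lceil6\log(1/\eta(h))\rceil$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
Since $2D_h=D_{h^2}-D_h^2$, Lemma~\ref{diff} gives
\begin{equation}\label{gleason}
\|h\|\le\tfrac12\|h^2\|+C\eta(h)^{1.9}\qquad\hbox{whenever $\eta(h)$ is small.}
\end{equation}
By the Gleason--Yamabe theorem \cite{T}, every neighborhood of $e$ in a connected locally compact group contains a compact normal subgroup $H$ whose quotient is a Lie group. Put $\omega=\sup_{h\in H}\|h\|$. For small $H$, \eqref{gleason} gives $\omega\le\frac12\omega+C\omega^{1.9}$, which forces $\omega=0$. So $W$ is $H$-invariant, and $H\subset\Mo(q)=K$. Replacing $G$ by $G/H$, it may be assumed that $G$ is a Lie group, with Lie algebra $\mathfrak g$.

Put $\omega(\delta)=\sup\{\|\exp\xi\|:\xi\in\mathfrak g,\ |\xi|\le\delta\}$. By subadditivity and the compactness of $U$, $\eta(\exp\xi)\le C\omega(|\xi|)$. Since $\omega(\delta)\to0$ as $\delta\to0$, \eqref{gleason} yields $\omega(\delta)\le2^{-0.9}\omega(2\delta)$ for small $\delta$. Hence $\omega(\delta)=O(\delta^{0.9})$.

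Fix $\xi$ and write $D_t$ for $D_{\exp t\xi}$. By Lemma~\ref{diff}, $\|D_t^2f_i\|_\infty=O(t^{1.7})$ and $\|D_t^3f_i\|_\infty=O(t^{2.6})$. The identities
$$D_{2t}-2D_t=D_t^2,\qquad D_{2t}^2-4D_t^2=(4+D_t)D_t^3$$
show that $t^{-1}D_tf_i$ and $t^{-2}D_t^2f_i$ converge uniformly along $t=2^{-j}$. Let $\partial_\xi$ be the left-invariant vector field determined by $\xi$. The distributions $\partial_\xi f_i$ and $\partial_\xi^2f_i$ are thus continuous functions for every $\xi$. So are all the $\partial_\xi\partial_{\xi'}f_i$, because
$$2\partial_\xi\partial_{\xi'}=\partial_{\xi+\xi'}^2-\partial_\xi^2-\partial_{\xi'}^2+\partial_{[\xi,\xi']}.$$
Hence $f_i$ and $w_i$ are $C^2$.
\end{proof}

\section{An Invariant Diffusion}

By Theorem~\ref{smooth}, $G$ may now be taken to be a Lie group. If $K=G$, then $W$ consists of constants, and Theorem~\ref{space} holds with $d=0$. So assume that $\calm=G/K$ has dimension $d\ge1$, and let $o=eK$. Functions on $\calm$ will be identified with right $K$-invariant functions on $G$.

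\begin{thm}\label{gen}
There are a $G$-invariant Riemannian metric and a $G$-invariant vector field $B$ on $\calm$ such that
\begin{equation}\label{closed}
(\Delta+B)u\in W\quad\hbox{and}\quad\langle\nabla u,\nabla v\rangle\in W\qquad\hbox{for all }u,v\in W.
\end{equation}
Moreover, $W\subset C^\infty(\calm)$.
\end{thm}

\begin{proof}
The operator will be obtained from convolution with $\nu_n$, after recentering.

{\bf Step 1. Recentering.} Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ is the Lie algebra of $K$, and $\mathfrak p$ is an $\Ad K$-invariant complement with an invariant inner product. Use the chart $\xi\mapsto(\exp\xi)o$, $\xi\in\mathfrak p$, near $o$. Choose a smooth compactly supported $K$-equivariant map $\chi:\calm\to\mathfrak p$ equal to $\xi$ near $o$. Choose a smooth function $\tau$ that equals $|\xi|^2$ near $o$, is positive off $o$, and is constant outside a compact set.

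Let $G_1$ be the closed group of those $g$ that normalize $K$ and preserve $W$ under right translation. It contains $K$. Let $Y_n$ have density $\nu_n$, and put
$$\ep_n=\min_{g\in G_1}\left\{|E\chi(Y_n^{-1}go)|+E\tau(Y_n^{-1}go)\right\}.$$
The expression in braces is positive and continuous in $g$. At $g=e$ it tends to $0$ with $n$, and as $g\to\infty$ it tends to the positive value of $\tau$ at infinity. So for large $n$ the minimum is attained at some $g_n$, and $0<\ep_n\to0$.

Put $Z_n=Y_n^{-1}g_no$. Its distribution is $K$-invariant, and $Z_n\to o$ in probability. Hence $g_no=Y_nZ_n\to o$. After multiplying $g_n$ on the right by an element of $K$, it may be assumed that $g_n\to e$. The probability that $Z_n$ lies outside any fixed neighborhood of $o$ is then exponentially small.

Let $\xi_n$ be the coordinate of $Z_n$, conditioned to lie in a fixed small ball. Its density is
$$p_n=e^{nq_n+a_n}\Big/\int e^{nq_n+a_n},\qquad q_n(\xi)=q(g_n\exp(-\xi)),$$
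where the $a_n$ are bounded in $C^2$, and $q_n\to q_\infty=q(\exp(-\,\cdot\,))$ in $C^2$. On the boundary of the ball, $p_n$ is exponentially small. Integration by parts therefore gives, for unit vectors $v$,
$$E|\nabla\log p_n(\xi_n)|^2=-E\Delta\log p_n(\xi_n)+o(1)=O(n),$$
$$E\left[\langle\xi_n,v\rangle\langle\nabla\log p_n(\xi_n),v\rangle\right]=-1+o(1),$$
where the derivatives are Euclidean. These estimates and the Cauchy--Schwarz inequality imply
\begin{equation}\label{fisher}
E|\nabla q_n(\xi_n)|^2\le C/n,\qquad E\langle\xi_n,v\rangle^2\ge c/n.
\end{equation}
In particular $\ep_n\ge c/n$, so exponentially small errors are $o(\ep_n)$.

{\bf Step 2. The limiting operator.} Along a subsequence,
$$\ep_n^{-1}E\xi_n\to b,\qquad\ep_n^{-1}E\xi_n\xi_n^T\to\Sigma,\qquad|b|+\operatorname{tr}\Sigma=1,$$
and $b$ and $\Sigma$ are $\Ad K$-invariant. Write $\Sigma=\sum_le_le_l^T$, with the $e_l$ a basis of its range. Put $\partial_l=\partial_{e_l}$, and
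$$\call=\partial_b+\tfrac12\sum_l\partial_l^2,\qquad\Gamma(u,v)=\sum_l\partial_lu\,\partial_lv.$$
Since $g_n\in G_1$, Lemma~\ref{ext} shows that $x\mapsto\log Ee^{w(xZ_n)}$ belongs to $W$ for $w\in O$. By Taylor's formula,
$$\ep_n^{-1}\left(\log Ee^{w(xZ_n)}-w(x)\right)\to\call w(x)+\tfrac12\Gamma(w,w)(x).$$
The limit thus belongs to $W$. It is a polynomial in $w$, so its linear and quadratic parts belong to $W$ for all $w\in W$. By polarization,
\begin{equation}\label{LG}
\call W\subset W,\qquad\Gamma(W,W)\subset W.
\end{equation}

{\bf Step 3. $\Sigma\ne0$.} Otherwise $\partial_bW\subset W$, so right translation by $\exp tb$ preserves $W$. These elements commute with $K$, and so belong to $G_1$. At $o$, $\partial_b\chi=b$ and $\partial_b\tau=0$. Replacing $g_n$ by $g_n\exp(-\ep_nb)$ therefore changes $E\chi(Z_n)=\ep_nb+o(\ep_n)$ to $o(\ep_n)$, and leaves $E\tau(Z_n)$ of order $o(\ep_n)$. This contradicts the definition of $\ep_n$.

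{\bf Step 4. $\Sigma$ is positive definite.} By \eqref{fisher}, this holds unless $n\ep_n\to\infty$. Suppose that $n\ep_n\to\infty$, and let $Q$ be the Hessian of $q_\infty$ at $0$. In mean square,
$$\nabla q_n(\xi_n)=\nabla q_n(0)+Q\xi_n+o(\ep_n^{1/2}),$$
and the left side is $o(\ep_n^{1/2})$ by \eqref{fisher}. Since $|E\xi_n|^2=O(\ep_n^2)$, taking covariances gives $Q\Sigma Q=0$. Thus $Qe_l=0$ for all $l$, and the symmetric part of the matrix $(\partial_l\partial_{l'}q)$ vanishes on $K$.

Consider the $C^1$ vector field $V=\sum_l(\partial_lq)\partial_l$ on $G$, and put $h=Vq=\Gamma(q,q)\ge0$. The flow $\phi_t$ of $V$ exists for all $t\ge0$, since it preserves the compact sets $\{q\ge-\delta\}$. Also
$$\int_0^\infty h(\phi_tx)\,dt\le-q(x).$$
By \eqref{LG}, $VW\subset W$. So $t\mapsto h(\phi_tx)$ is an exponential polynomial whose exponents are eigenvalues of $V$ on $W$. Being nonnegative and integrable, it involves only exponents with negative real part. Hence there is an $\alpha>0$, independent of $x$, with $h(\phi_tx)=O(e^{-\alpha t})$ for every $x$.

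On the other hand,
$$Vh=2\sum_{l,l'}(\partial_lq)(\partial_{l'}q)\,\partial_l\partial_{l'}q,$$
so $|Vh|\le\alpha h/2$ on $\{q\ge-\delta\}$ for small $\delta>0$. For $x$ in that set, $h(\phi_tx)\ge e^{-\alpha t/2}h(x)$, and therefore $h(x)=0$. Thus $q(\exp te_1)=0$ for small $t$. Since $e_1$ is a nonzero element of $\mathfrak p$, this contradicts $\Mo(q)=K$.

It follows that $2\call$ is a $G$-invariant elliptic operator on $\calm$ without constant term. It equals $\Delta+B$ for an invariant metric and an invariant vector field, and $\Gamma(u,v)=\langle\nabla u,\nabla v\rangle$ in that metric. So \eqref{LG} is \eqref{closed}. Finally, $\call W\subset W$ and elliptic regularity give $W\subset C^\infty(\calm)$.
\end{proof}

\section{Euclidean Geometry and Normal Distributions}

\begin{thm}\label{flat}
Let a Lie group act transitively by isometries on a connected Riemannian manifold $\calm$, preserving a vector field $B$. Let $W$ be a finite-dimensional space of smooth functions that satisfies \eqref{closed}, and contains a function $v\ge0$ whose zero set is a single point $o$. Then $\exp_o$ is an isometry of a Euclidean space onto $\calm$, and in these coordinates $W$ consists of polynomials of degree at most two.
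\end{thm}

\begin{proof}
Being homogeneous, $\calm$ is complete. Let $d$ be its dimension, $\rho$ its distance function, and $r=\rho(o,\cdot)$. It will first be shown that $r^2\in W$.

By \eqref{closed}, the equation
$$\dot u_t=-\tfrac12|\nabla u_t|^2,\qquad u_0=sv\quad(s>0),$$
is an ordinary differential equation in $W$. While the solution exists, every smooth curve $\gamma$ satisfies $\frac d{dt}u_t(\gamma(t))\le\frac12|\dot\gamma|^2$, with equality when $\dot\gamma=\nabla u_t$. Curves of the latter kind are geodesics, as differentiation of the equation shows. By completeness they extend back to time $0$. This gives the Hopf--Lax formula
$$u_t(z)=\min_{z'}\left\{sv(z')+\rho(z,z')^2/2t\right\}.$$
Hence $0\le u_t\le sv$. The solution stays bounded in $W$, and so exists for all $t\ge0$. Taking $t=1$ and letting $s\to\infty$ gives $r^2/2\in W$.

In particular $r$ is smooth off $o$, with $|\nabla r|=1$. The integral curves of $\nabla r$ are geodesics along which $r$ grows at unit rate. So every geodesic from $o$ minimizes for all time, and $\exp_o$ is a diffeomorphism.

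In normal coordinates $z$, the field $\nabla(r^2/2)$ generates the dilations, and it preserves $W$. For $u\in W$, the function $t\mapsto u(e^{-t}z)$ is therefore an exponential polynomial with exponents in a fixed finite set. Choose an integer $N$ larger than their moduli, and subtract from $u$ its Taylor polynomial of degree $N$. The resulting exponential polynomial has exponents of real part at least $-N$, and is $O(e^{-(N+1)t})$. So it vanishes, and $W$ consists of polynomials. If $u\in W$ has the largest degree $k$, then $|\nabla u|^2\ge(\partial_ru)^2$ grows at least like $r^{2k-2}$ along some ray. Since $|\nabla u|^2\in W$, this forces $k\le2$.

It remains to identify the metric, and it may be assumed that $d\ge2$. Let $\gamma$ be a unit-speed geodesic from $o$. Let $\theta(t)$ be the volume density in normal coordinates at $\gamma(t)$, and put $\beta(t)=\langle B,\dot\gamma(t)\rangle$. The standard formulas along $\gamma$ are
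\begin{gather}
\theta(t)=1-\tfrac16\Ric(\dot\gamma(0),\dot\gamma(0))t^2+O(t^3),\qquad\Delta r=\frac{d-1}t+(\log\theta)',\label{vol}\\
(\Delta r)'+|\Hess r|^2+\Ric(\dot\gamma,\dot\gamma)=0,\qquad|\Hess r|^2\ge\frac{(\Delta r)^2}{d-1}.\label{ric}
\end{gather}
The function $(\Delta+B)(r^2/2)$ belongs to $W$, so its restriction $d+t(\log\theta)'+t\beta(t)$ is a polynomial in $t$ of degree at most two. Hence
$$(\log\theta)'=\beta(0)-\beta(t)+at$$
for some constant $a$. By homogeneity, $\beta$, $\beta'$ and $\Ric$ are bounded. Letting $t\to\infty$ in \eqref{ric} shows that $a=0$. Thus
\begin{equation}\label{theta}
\log\theta(t)=t\beta(0)-\int_0^t\beta.
\end{equation}

The metric and $B$ are invariant, so \eqref{theta} holds for geodesics starting at any point. The volume density of a geodesic segment is unchanged when the segment is reversed; this follows from the constancy of the Wronskian of two Jacobi fields (e.g., \cite[Chapter 6]{Be}). For the reversed segment, the right side of \eqref{theta} is $-t\beta(t)+\int_0^t\beta$. Therefore
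$$2\int_0^t\beta=t(\beta(0)+\beta(t))\qquad\hbox{for all }t>0.$$
Two differentiations give $\beta''=0$, and since $\beta$ is bounded it is constant. So $\theta\equiv1$. By \eqref{vol} and homogeneity, $\Ric=0$ and $\Delta r=(d-1)/r$. The inequality in \eqref{ric} is then an equality, so $\Hess r$ is $r^{-1}$ times the identity on $\dot\gamma^\perp$. The metric is thus $dr^2+r^2g_0$, with $g_0$ the round metric of the unit sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{space}]
Apply Theorems~\ref{gen} and \ref{flat}, with $v=-q$. They identify $G/K$ with $\bbr^d$, give a Euclidean action of $G$, and show that every $w\in W$ is $p(x\cdot0)$ for a polynomial $p$ of degree at most two. Only the invariance of $p$ remains to be proved.

As shown in Section 2, $G$ is now unimodular. So the functions $x\mapsto w(x^{-1})$, $w\in W$, form a convolution space $\check W$. They are smooth and $K$-bi-invariant, and they include $r^2$, since $|x^{-1}\cdot0|=|x\cdot0|$. Right convolution with the normalized function $e^{-r^2/4t}$ acts on functions on $G/K$ as the Euclidean heat semigroup. Letting $t\to0$ in Lemma~\ref{ext} shows that $\Delta u+|\nabla u|^2\in\check W$ for all $u$ in an open subset of $\check W$. Separating degrees as before gives \eqref{closed} for $\check W$, with $B=0$. By Theorem~\ref{flat}, $\check W$ also consists of polynomials of degree at most two in $x\cdot0$.

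For $w\in W$, define $F(x\cdot0,y\cdot0)=w(x^{-1}y)$, which is legitimate by bi-invariance. Then $F$ is a polynomial of degree at most two in each argument separately, and so is a polynomial. For $z=x\cdot0$ and fixed $z'$,
$$F(z,z+z')=p(R_x^{-1}z').$$
The left side is a polynomial in $z$, and the right side is bounded. Both are therefore constant, and equal to $p(z')$.
\end{proof}

The exponential of a quadratic polynomial is integrable only if its quadratic part is negative definite. This completes the proof of Theorem~\ref{main}.

\section{Closure Properties on the Classical Groups}

\begin{coro}\label{cases}
Let $\calf$ be a finite-dimensional family, closed under conflation and convolution, on a connected locally compact group $G$.
\begin{itemize}
\item[\rm(i)] If $G=\bbr^n$, then every member of $\calf$ is normal.
\item[\rm(ii)] If $G$ is compact, for example a torus or $SO(n)$, then $\calf$ contains only the uniform density.
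\item[\rm(iii)] Let $G$ be the group of orientation-preserving rigid motions of $\bbr^n$, $n\ge2$. There is a point $a\in\bbr^n$ such that, if $X$ has density in $\calf$, then the rotation part of $X$ is uniform, and $X(a)-a$ is an independent centered isotropic normal vector.
\item[\rm(iv)] $G$ is not a noncompact semisimple Lie group, the connected affine group of the line, or a nonabelian simply connected nilpotent Lie group.
\end{itemize}
\end{coro}

\begin{proof}
Take the Euclidean action given by Theorem~\ref{main}, with stabilizer $K$. In (i), $K$ is trivial, and commutativity gives $|x\cdot z-z|=|x\cdot0|$ for all $z$. Hence $R_x=I$, and $x\mapsto x\cdot0$ is a linear isomorphism. In (ii) the orbit is compact, so $d=0$.

A compact group of Euclidean isometries fixes a point. In (iii), this fact applied to the given action shows that $K$ is a maximal compact subgroup. Applied to the standard action, it then shows that $K$ is the group of rotations about some point $a$. The invariant metric on $G/K=\bbr^n$ is unique up to scale, and the rotation-invariant normal laws are centered and isotropic.

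For (iv), a Euclidean action forces the Haar measure of $S^k$ to be $O(k^d)$ for every compact $S\subset G$. Groups of the first two kinds have exponential growth. A group of the third kind has no nontrivial compact subgroup, so it would carry a flat left-invariant metric. But every left-invariant metric on such a group has Ricci curvatures of both signs \cite[Theorem 2.4]{M}.
\end{proof}

The last result returns to the two methods in \cite{H} for consolidating independent experiments, conflating the distributions and averaging the data. A family on $\bbr^n$ is {\it closed under averaging} if it contains the density of $(X+Y)/2$ whenever $X$ and $Y$ are independent with densities in the family.

\begin{thm}
Every finite-dimensional family on $\bbr^n$ that is closed under conflation and averaging consists of normal densities.
\end{thm}

\begin{proof}
Let $W\subset C(J)$ be as in Theorem~\ref{expo}. The open set $J$ satisfies $(J+J)/2=J$, so it is convex. Repeated conflation shows that the weak closure of $\calf$ contains a probability measure with compact support in $J$. By repeated averaging and the law of large numbers, it also contains the point mass at the mean of that measure. Take this point, which lies in $J$, as the origin.

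Average $f\in\calf$ with members of $\calf$ converging to this point mass. In the limit, $f(2x)$ agrees on $J/2$ with $e^{w(x)}$ for some $w\in W$. As in the proof of Theorem~\ref{expo}, $J/2$ can have no boundary point in $J$. Hence $J/2=J$, and $J=\bbr^n$. The map $w\mapsto w(2\,\cdot\,)$ sends $W$ injectively into itself, and therefore onto itself. For $f,g\in\calf$, closure under averaging gives $\log(f*g)(2\,\cdot\,)\in W$, and so $\log(f*g)\in W$. Thus $W$ is a convolution space. By Theorem~\ref{space} and the proof of Corollary~\ref{cases}(i), it consists of polynomials of degree at most two.
\end{proof}

These results do not cover families whose support varies with the parameter, or disconnected groups. Nor do they classify filters in which the state, the noise and the observations are drawn from different families. Within Definition~\ref{fam}, however, a single family that handles both operations exactly can carry no information about the compact subgroup $K$. For angles and orientations, it is necessary either to approximate or to let the number of parameters grow.

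\end{document}
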